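# The Price of Phase in Bayesian Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian methods for blind deconvolution estimate a blur kernel after integrating out the sharp image. The usual justification is that the image has far more pixels than the kernel. This leaves open how many pixels are needed, and how much is lost when the intractable integral is replaced by variational Bayes (VB). We study both questions for wide kernels, assuming periodic convolution, Gaussian noise of fixed variance, and independent gradients drawn from a non-Gaussian scale mixture of Gaussians. If the gradients have a finite sixth moment, kernels on a window of $l$ pixels can be estimated uniformly consistently from $n$ pixels if and only if $n/l^3\to\infty$. For power-law tails of index $2<\alpha<6$, the critical exponent is $\alpha/2$. The obstacle is the Fourier phase of the kernel. When all moments are finite, we evaluate the exact log marginal likelihood, for image sizes up to the order at which the phase becomes detectable, with a total error that tends to zero. In this regime we also find the limiting error probability of VB in choosing between two kernels of equal Fourier magnitude. Every regular prior, once suitably scaled, makes this choice as well as exact inference under the true prior. VB with the true prior and the true noise level can do strictly worse.

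## 1. Introduction

In blind deconvolution, a signal is observed through an unknown filter, and both must be inferred from the output. The standard model for a blurred photograph is

$$
\mathbf y=\mathbf k*\mathbf x+\sqrt\lambda\,\mathbf w. \tag{1}
$$

Here $\mathbf x$ and $\mathbf y$ are the sharp and blurred images in the gradient domain, the kernel $\mathbf k$ is nonnegative and sums to one, and $\mathbf w$ is standard white Gaussian noise.

An influential line of work puts a sparse prior on $\mathbf x$ and estimates $\mathbf k$ from the marginal likelihood $p(\mathbf y\mid\mathbf k)$, or from a VB approximation to it (Fergus et al., 2006; Levin et al., 2011a,b; Babacan et al., 2012). Wipf and Zhang (2013) questioned three parts of the accepted explanation for its success: that VB is close to exact marginalization, that the prior should match the image statistics, and that the advantage comes from the kernel being small relative to the image. We make all three issues quantitative for wide blurs observed in noise.

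Section 2 reviews the two estimators. Section 3 evaluates the marginal likelihood and compares it with the VB cost. Section 4 determines how many pixels any estimator needs, and relates the results to earlier analyses. Section 5 concludes, and the appendices contain the proofs.

## 2. Type II versus VB

A Gaussian scale mixture (GSM) is the law of $\sqrt\gamma$ times an independent standard normal variable, where $\gamma\ge0$ is random. Examples include finite mixtures of centered Gaussians, Bernoulli–Gaussian laws, and the densities proportional to $\exp(-|x|^p)$, $0<p<2$, that are commonly fitted to natural images. Type II estimation maximizes

$$
p(\mathbf y\mid\mathbf k)=\int p(\mathbf y\mid\mathbf x,\mathbf k)\,p(d\mathbf x)
$$

over $\mathbf k$. Levin et al. (2011a) argue that with the true prior this recovers a fixed kernel as the image grows. Their argument does not say how the required image size depends on the kernel.

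VB replaces the integral by a fully factorized bound. The user supplies a GSM density $\tilde p$ and a noise level $\lambda_0$, which need not be the true ones. Up to an additive constant, one can write

$$
G(s):=-2\log\tilde p(\sqrt s)=\min_{\gamma>0}\Big[\frac s\gamma+\log\gamma+f(\gamma)\Big]
$$

for a suitable function $f$. Wipf and Zhang (2013, Theorem 1) show that VB is coordinate descent on a penalized least-squares cost. After minimization over the image, this cost is

$$
V(\mathbf y,\mathbf k)=\min_{\mathbf x}\Big[\frac{\|\mathbf y-\mathbf k*\mathbf x\|_2^2}{\lambda_0}+\sum_i g_{\rm VB}(x_i,\rho)\Big]+n\log\|\mathbf k\|_2^2, \tag{2}
$$

where $n$ is the number of pixels and

$$
g_{\rm VB}(x,\rho)=\inf_{\gamma>0}\Big[\frac{x^2}\gamma+\log(\rho+\gamma)+f(\gamma)\Big],\qquad \rho=\frac{\lambda_0}{\|\mathbf k\|_2^2}.
$$

They stress that the factorization is severe, so that good properties of Type II need not carry over to (2).

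The comparison becomes tractable once the Fourier magnitude of the kernel is separated from its phase. The covariance of $\mathbf y$ reveals the magnitude, while the phase is visible only through non-Gaussianity. We call two kernels **twins** if their Fourier transforms have the same modulus. A kernel and its mirror image are always twins. Under the assumptions stated below, we reach three conclusions.

- Among wide twins, at the image sizes where they first become distinguishable, Type II selects the kernel whose Wiener-filtered image has the largest $\ell_4$ norm.
- VB makes the same selection with any regular prior, provided that one scale parameter is set correctly. The true prior need not have the correct scale.
- For gradients with a finite sixth moment, the number of pixels needed grows as the cube of the kernel size.

## 3. Analysis of the Marginal Likelihood

### 3.1 Notation and Definitions

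Images are indexed by the torus $\mathbb Z_N^d$, with $n=N^d$ pixels. The dimension $d$, the noise level $\lambda>0$ and the gradient distribution are fixed, while $N$ and $\mathbf k$ vary along a sequence. Unless stated otherwise, the $x_i$ are i.i.d. GSM variables with $\mathbb E\gamma=1$ and $\gamma$ not constant. When it is finite, their fourth cumulant is

$$
\kappa=\mathbb Ex_i^4-3=3\operatorname{Var}\gamma>0.
$$

Let $\mathbf H$ be the convolution matrix of $\mathbf k$, and let $\hat k(\omega)=\sum_jk_je^{-\mathrm i\omega\cdot j}$. We write $P_{\mathbf k}$ for the law of $\mathbf y$. The Gaussian law with the same covariance is $Q_{\mathbf k}=\mathcal N(0,\mathbf H\mathbf H^T+\lambda\mathbf I)$, with density $q(\mathbf y\mid\mathbf k)$. Twins have the same $Q_{\mathbf k}$.

For $\tau>0$, define the filtered image

$$
\mathbf u^{\mathbf k,\tau}=\mathbf H^T(\mathbf H\mathbf H^T+\tau\mathbf I)^{-1}\mathbf y.
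$$

The choice $\tau=\lambda$ is the Wiener estimate of $\mathbf x$. Its autocovariance $\mathbf a$ has Fourier transform $\hat a=|\hat k|^2/(|\hat k|^2+\lambda)$. Set

$$
\beta=\|\mathbf k\|_2^2,\qquad J=n\|\mathbf a\|_4^4.
$$

The number $1/\beta$ is the effective area of the blur. Since $|\hat k|\le1$ and $0\le\hat a\le1$,

$$
\frac\beta{1+\lambda}\le a_0\le\frac\beta\lambda,\qquad \|\mathbf a\|_2^2\le a_0,\qquad a_0^4\le\|\mathbf a\|_4^4\le a_0^3. \tag{3}
$$

**Definition 1.** A sequence of problems is in the *wide-blur regime* if $\beta\to0$ and $J$ stays bounded.

The definition requires no smoothness, invertibility or particular shape of the kernel.

Let $\Omega$ be the set of frequency quadruples with $\omega_1+\dots+\omega_4=0$. Inner products and norms of functions on $\Omega$ use the uniform probability measure. Define

$$
\varphi_{\mathbf k,\tau}=\prod_{m=1}^4\frac{\hat k(\omega_m)\,(|\hat k(\omega_m)|^2+\lambda)^{1/2}}{|\hat k(\omega_m)|^2+\tau}.
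$$

Then $\|\varphi_{\mathbf k,\lambda}\|^2=\|\mathbf a\|_4^4$. For twins $\mathbf k,\mathbf k'$, put

$$
\chi=\varphi_{\mathbf k,\lambda}-\varphi_{\mathbf k',\lambda},\qquad D^2=\frac{\kappa^2n}{24}\|\chi\|^2\le\frac{\kappa^2J}6. \tag{4}
$$

Finally, $\Phi$ denotes the standard normal distribution function.

### 3.2 Evaluating the Type II Objective

**Theorem 1.** *Suppose that $\gamma$ has finite moments of all orders. In the wide-blur regime, with $\mathbf u=\mathbf u^{\mathbf k,\lambda}$,*

$$
\log p(\mathbf y\mid\mathbf k)=\log q(\mathbf y\mid\mathbf k)+\frac\kappa{24}\sum_i\big(u_i^4-6a_0u_i^2+3a_0^2\big)-\frac{\kappa^2J}{48}+o(1). \tag{5}
$$

*The error tends to zero in probability when $\mathbf y$ is drawn from $Q_{\mathbf k}$, from $P_{\mathbf k}$, or from $P_{\mathbf k'}$ for any sequence of twins $\mathbf k'$.*

The error in (5) is for the whole image, with no division by $n$. Every displayed term on the right can be computed with a few Fourier transforms. Beyond its variance, the prior enters only through $\kappa$.

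**Corollary 1.** *Under the assumptions of Theorem 1, let $\mathbf k,\mathbf k'$ be twins, and let either one generate $\mathbf y$. Then, in probability,*

$$
\log\frac{p(\mathbf y\mid\mathbf k)}{p(\mathbf y\mid\mathbf k')}=\frac\kappa{24}\Big(\|\mathbf u^{\mathbf k,\lambda}\|_4^4-\|\mathbf u^{\mathbf k',\lambda}\|_4^4\Big)+o(1).
$$

*If the two kernels are equally likely a priori, the smallest error probability of any rule for choosing between them is $\Phi(-D/2)+o(1)$.*

Thus no method can distinguish twins when $J\to0$. To see what this means for particular blurs, let $\check{\mathbf k}$ denote the mirror image of $\mathbf k$. The quantity $\|\mathbf a\|_4^4$ is the average of $\prod_m\hat a(\omega_m)$ over $\Omega$, and $\hat a\asymp|\hat k|^2$. Hence $J\asymp n\|\mathbf k*\check{\mathbf k}\|_4^4$, which gives the following scales for uniform kernels.

| Support of the kernel | Image size at which $J\asymp1$ |
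|---|---|
| a straight segment of $L$ pixels | $L^3$ |
| $L$ pixels with distinct pairwise differences | $L^4$ |
| an $L\times L$ square | $L^6$ |

### 3.3 Connecting VB with Type II

**Definition 2.** A non-Gaussian GSM density $\tilde p$ is *regular* if it decays at least exponentially, and if $x\tilde p(x)$ has a unique maximizer $x_*$ on $(0,\infty)$, at which its second derivative is negative.

The Laplace density is regular. So are the finite mixtures used by Fergus et al. (2006) and Levin et al. (2011b), unless the maximum is tied or degenerate. The prior $\tilde p$ need not be related to the true gradient distribution. Define

$$
\tau=\frac{\lambda_0}{x_*^2},\qquad R=\prod_{m=1}^4\frac{|\hat k(\omega_m)|^2+\lambda}{|\hat k(\omega_m)|^2+\tau},\qquad \mathrm{eff}=\frac{\langle R\chi,\chi\rangle}{\|R\chi\|\,\|\chi\|}. \tag{6}
$$

**Theorem 2.** *Under the assumptions of Theorem 1, fix a regular prior $\tilde p$ and any $\lambda_0>0$. There is a constant $B_*>0$, depending only on $\tilde p$, such that for twins $\mathbf k,\mathbf k'$,*

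$$
V(\mathbf y,\mathbf k')-V(\mathbf y,\mathbf k)=B_*\Big(\|\mathbf u^{\mathbf k,\tau}\|_4^4-\|\mathbf u^{\mathbf k',\tau}\|_4^4\Big)+o(1) \tag{7}
$$

*in probability under either kernel. If also $\liminf D>0$, then the following hold.*

1. *Choosing the kernel with the smaller VB cost has error probability $\Phi(-\mathrm{eff}\cdot D/2)+o(1)$, where*
$$
\Big(\frac{\min(\tau,\lambda)}{\max(\tau,\lambda)}\Big)^4\le\mathrm{eff}\le1.
$$
2. *If $\lambda_0=\lambda x_*^2$, then with probability tending to one, VB chooses the same kernel as exact Type II under the true prior. It therefore attains the optimal error probability.*

We call VB *calibrated* when $\lambda_0=\lambda x_*^2$. If the true noise level is used, calibration means that $x\tilde p(x)$ peaks at the standard deviation of the gradients.

The proof uses only the expansion of the penalty near zero and its growth at infinity. It therefore also applies to ordinary MAP with a finite non-Gaussian mixture prior, with $\tau=\lambda_0G'(0)$. In this regime, marginalization gives no advantage over calibrated MAP in choosing between twins.

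### 3.4 Illustrative Example using Laplace Gradients

Let $K$ be a square-integrable probability density on $[-1,1]^d$ that is not symmetric about any point. Let $k_j$ be its mass on the cube $(j+[-\frac12,\frac12]^d)/L$. The task is to decide whether the blur was $\mathbf k$ or $\check{\mathbf k}$.

**Corollary 2.** *Suppose that $\gamma$ has finite moments of all orders, $L\to\infty$, and $n/L^{3d}$ has a finite positive limit. Then the sequence is in the wide-blur regime, and $D$ has a finite positive limit. For a regular prior, $\mathrm{eff}$ converges, and its limit is one if and only if $\tau=\lambda$.*

*In particular, for Laplace gradients, VB with the true prior and the true noise level has a strictly larger limiting error probability than calibrated VB with any regular prior.*

The last statement holds because the unit-variance Laplace density has $x_*^2=1/2$, so the true model gives $\tau=2\lambda$.

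### 3.5 Analysis Summary

Wipf and Zhang argued that the best prior for VB need not be the true one. Corollary 2 proves this for a concrete decision problem. The optimal priors here differ from their recommendation, which is the improper Jeffreys prior. All calibrated regular priors are optimal, however mildly non-Gaussian they are. Theorem 2 does not cover the Jeffreys prior, but Corollary 1 shows that it cannot improve on them for this task.

## 4. The Limits of Natural Image Statistics

### 4.1 How Many Pixels Are Needed

One might suspect that the difficulty comes from treating the gradients as independent. Our lower bound allows local dependence. In a **patch model**, $\mathbf x$ is a sum of $n$ i.i.d. random patches, one placed at each location. Each patch occupies a translate of a fixed set of $r$ pixels and is centered Gaussian given a random $r\times r$ covariance $\Gamma_i$. We write $\gamma_i=\operatorname{tr}\Gamma_i$ and normalize $\mathbb E\gamma=1$. This includes randomly oriented edge fragments and local textures. The case $r=1$ is the GSM model.

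**Theorem 3.** *In any patch model, for every image size and all twins $\mathbf k,\mathbf k'$,*

$$
\mathrm{TV}(P_{\mathbf k},P_{\mathbf k'})^2\le C\,n\,\mathbb E\big[\min(1,\beta\gamma)^3\big],
$$

*where $\mathrm{TV}$ is total variation distance and $C$ depends only on $r$ and $\lambda$.*

We now consider estimation of an arbitrary kernel. Let $\Lambda_L=\{-L,\dots,L\}^d$, let $l=|\Lambda_L|$, and let $\mathcal K_L$ be the set of all kernels supported in $\Lambda_L$. We assume $N>2L$.

Translations of the kernel cannot be identified. We therefore let $\mu_{\mathbf k}$ be the law of $(Z-\mathbb EZ)/L$, where $Z$ has distribution $\mathbf k$, and measure error in the Wasserstein distance $W_1$. An estimator $\tilde{\mathbf k}$ is **uniformly consistent** if, for every $\epsilon>0$,

$$
\sup_{\mathbf k\in\mathcal K_L}P_{\mathbf k}\big(W_1(\mu_{\tilde{\mathbf k}},\mu_{\mathbf k})>\epsilon\big)\to0\qquad\text{as }L\to\infty.
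$$

This asks only for the shape of the blur on the scale of its window.

**Theorem 4.** *Let the gradients be i.i.d. non-Gaussian GSM variables, and let $L\to\infty$.*

1. *If $\mathbb E\gamma^3<\infty$, a uniformly consistent estimator exists if and only if $n/l^3\to\infty$.*
2. *Suppose that $\mathbb P(\gamma>t)\asymp t^{-\alpha/2}$ as $t\to\infty$, with $2<\alpha<6$. No uniformly consistent estimator exists if $n/l^{\alpha/2}\to0$. One exists if $n\ge l^{\alpha/2+\eta}$ for some fixed $\eta>0$.*

*The estimators use neither the gradient density nor $\lambda$. The impossibility statements hold even when both are known, and they extend to all patch models with the same conditions on $\gamma$.*

Part 1 covers every generalized Gaussian law with $0<p<2$. Under these models, making the image a million times larger than the kernel is not enough once the kernel is sufficiently wide. Within the power-law family of part 2, the exponent approaches the value one suggested by counting unknowns only as the tails approach infinite variance. The proof of part 1 also shows that the lower bound persists if the mirror image of the kernel is accepted as a correct answer.

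The exponent three has a simple interpretation. A diffuse blur leaves about $n/l$ effective observations above the noise. Each is an average of about $l$ gradients, so its excess kurtosis is of order $1/l$ and it carries information of order $1/l^2$ about the phase. The total is $n/l^3$. With heavy tails there is a second source of information: one gradient of size about $\sqrt l$ displays the kernel directly.

### 4.2 Relation to Earlier Analyses

Recovering phase from non-Gaussianity is classical. The $\ell_4$ criterion is the varimax norm of Wiggins (1978). Its theory was developed by Donoho (1981) and Shalvi and Weinstein (1990), among others. Lii and Rosenblatt (1982) estimate the phase from higher-order spectra, and White (1988) observed that kurtosis-based phase estimates deteriorate at small bandwidth. Theorems 1 and 2 show that this criterion is what both Type II and VB compute for wide twins.

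For image deblurring, Levin et al. (2011a) and Perrone and Favaro (2016) analyze which solutions particular costs favor. Kuo et al. (2019) prove recovery for sufficiently sparse signals and incoherent kernels without noise. These works do not give lower bounds for all estimators.

The closest lower bounds concern multi-reference alignment (Perry et al., 2019) and multi-target detection (Balanov et al., 2025; Abraham et al., 2025). There too, the first informative moment determines the sample complexity, with the noise level as the large parameter. Here the noise is fixed, the kernel grows, and its copies overlap without bound.

Our main tool is a bound on the relative entropy of $P_{\mathbf k}$ from $Q_{\mathbf k}$. The constant $\kappa^2/48$ is familiar from the scalar expansion of Bobkov et al. (2013). Bubeck and Ganguly (2018) treat high-rank projections under a Poincaré inequality. For rank $n/l$ and diagonal entries $1/l$, their bound is at best of order $n/l^2$. Eskenazis and Gavalakis (2023) obtain Fisher information bounds for sums of Gaussian mixtures by convexity. In our setting, convexity of relative entropy also stops at $n/l^2$. We recover the missing factor of $l$ by subtracting the information that $\mathbf y$ carries about the latent variances.

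## 5. Conclusion

For wide blurs in fixed Gaussian noise, we have shown the following.

- With i.i.d. GSM gradients having a finite sixth moment, uniformly consistent kernel estimation is possible exactly when $n/l^3\to\infty$. Power-law tails of index $2<\alpha<6$ reduce the exponent to $\alpha/2$.
- If all moments are finite, then in the wide-blur regime the log marginal likelihood is a Gaussian term plus one quartic statistic, up to a constant and a vanishing error.
- In the same regime, calibrated VB with any regular prior chooses between twins optimally, while VB with the true model may not.

Theorem 2 concerns values of the VB cost at kernels of the correct Fourier magnitude. It does not assert that VB estimates this magnitude correctly, or that its iterations avoid local minima in $\mathbf k$. Our lower bounds do not cover vanishing noise, or images whose edges are as long as the blur is wide. They suggest that such long-range structure deserves more attention than the precise shape of the gradient histogram.

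## Appendix A: Proofs

Constants $c,C>0$ may depend on the fixed parameters, but not on $N$ or $\mathbf k$. We use the standard inequalities of Pinsker, Fano, Bernstein and Rosenthal, together with Gaussian concentration and the Gaussian Poincaré inequality (Boucheron et al., 2013). We also use Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6). When convenient, we pass to subsequences along which bounded variances and covariances converge.

The following two bounds are proved in Appendix B.

**Lemma 1.** *Consider a patch model with $\mathbb E\gamma\le1$. Suppose that $\|\mathbf k\|_2^2\le\beta$ and $\gamma\le\lambda/(4r\beta)$ almost surely. Let $Q$ be the centered Gaussian law with the covariance of $P_{\mathbf k}$. Then*

$$
\mathrm{KL}(P_{\mathbf k}\|Q)\le C(r,\lambda)\,n\beta^3\,\mathbb E\gamma^3.
$$

**Lemma 2.** *In the GSM model with all moments finite, for all sufficiently small $\beta$ and every $n$,*

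$$
\mathrm{KL}(P_{\mathbf k}\|Q_{\mathbf k})\le\frac{\kappa^2J}{48}\,(1+C\beta^{1/4}).
$$

We also need the fluctuations of the quartic statistics. For $\mathbf u=\mathbf u^{\mathbf k,\tau}$ and $\sigma^2=\mathbb Eu_i^2$, let

$$
F_{\mathbf k,\tau}=\sum_i(u_i^4-6\sigma^2u_i^2+3\sigma^4).
$$

Twins give the same $\sigma$ and the same $\|\mathbf u\|_2$. Hence

$$
F_{\mathbf k,\tau}-F_{\mathbf k',\tau}=\|\mathbf u^{\mathbf k,\tau}\|_4^4-\|\mathbf u^{\mathbf k',\tau}\|_4^4. \tag{8}
$$

**Lemma 3.** *Under $Q=Q_{\mathbf k}$, these statistics are centered, and for twins*

$$
\operatorname{Cov}_Q(F_{\mathbf k,\tau},F_{\mathbf k',\tau'})=24n\,\langle\varphi_{\mathbf k,\tau},\varphi_{\mathbf k',\tau'}\rangle. \tag{9}
$$

*In the wide-blur regime, any fixed number of them, with fixed values of $\tau$, are jointly asymptotically normal.*

**Proof.** By Wick's formula, the covariance is $24n\sum_jb_j^4$, where $\mathbf b$ is the cross-covariance of the two filtered images. Fourier expansion gives (9).

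Each $F_{\mathbf k,\tau}$ lies in the fourth Wiener chaos. Nualart and Peccati (2005) show that a sequence in this chaos with convergent variance is asymptotically normal if the contractions of its symmetric tensor with itself, of orders $m=1,2,3$, tend to zero.

Now let $\mathbf b$ be the autocovariance of $\mathbf u^{\mathbf k,\tau}$. The squared norm of the $m$th contraction is $n\|\mathbf b^m*\mathbf b^{4-m}\|_2^2$, where powers are entrywise. Young's inequality and the bound $\|\mathbf b^3\|_1\le\|\mathbf b\|_2\|\mathbf b\|_4^2$ show that this is at most $n\|\mathbf b\|_2^4\|\mathbf b\|_4^4$. Since $0\le\hat b\le C\hat a$, it is at most $C\beta^2J$, which tends to zero.

The square root of a contraction norm is the Schatten 4-norm of a matrix unfolding of the tensor. By the triangle inequality, the contractions of any fixed linear combination also tend to zero. The Cramér–Wold device completes the proof. ∎

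### Proof of Theorem 1

Write $P=P_{\mathbf k}$, $Q=Q_{\mathbf k}$, $T=\kappa F_{\mathbf k,\lambda}/24$ and $s^2=\kappa^2J/24$. We may assume that $s\to s_0$. By Lemma 3, $T$ converges under $Q$ to $\mathcal N(0,s_0^2)$.

We first compute two moments under $P$. The image $\mathbf u$ equals $\mathbf a*\mathbf x$ plus independent Gaussian noise, and its autocovariance is $\mathbf a$. The fourth cumulant of $u_i$ is $\kappa\|\mathbf a\|_4^4$, so $\mathbb E_PT=s^2$.

More generally, for $m+m'\ge4$, the joint cumulant of $m$ copies of $u_i$ and $m'$ copies of $u_j$ is a cumulant of $x_i$ times $(\mathbf a^m*\mathbf a^{m'})_{i-j}$. Expand the covariance of the $i$th and $j$th summands of $F_{\mathbf k,\lambda}$ over partitions of the eight factors. Odd blocks vanish by symmetry. Pairs within one summand are removed by the Hermite correction, and blocks equal to a whole summand cancel in the covariance. The remaining partitions, summed over $i-j$, contribute bounded multiples of

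$$
\|\mathbf a\|_4^4,\quad\langle\mathbf a^2*\mathbf a^2,\mathbf a^2\rangle,\quad\|\mathbf a^2*\mathbf a^2\|_2^2,\quad\|\mathbf a^3*\mathbf a\|_2^2,\quad\langle\mathbf a^3*\mathbf a^3,\mathbf a\rangle,\quad\|\mathbf a\|_4^8.
$$

Convolution by $\mathbf a$ or by $\mathbf a^2$ is a contraction on $\ell_2$, and $|a_j|\le1$. Thus each term is at most $\|\mathbf a\|_4^4$. It follows that $\operatorname{Var}_PT\le CJ$, so $\mathbb E_PT^2$ is bounded.

Let $T_M$ be $T$ clipped to $[-M,M]$. Define a probability measure $Q_M$ by $dQ_M/dQ=e^{T_M}/\mathbb E_Qe^{T_M}$. Then

$$
\mathrm{KL}(P\|Q_M)=\mathrm{KL}(P\|Q)-\mathbb E_PT_M+\log\mathbb E_Qe^{T_M}.
$$

The first term is at most $s_0^2/2+o(1)$ by Lemma 2. The moment bound gives $\mathbb E_PT_M=s^2+O(1/M)$. The last term tends to $s_0^2/2$ if we take the limit along the sequence and then let $M\to\infty$. Therefore

$$
\lim_{M\to\infty}\limsup\,\mathrm{KL}(P\|Q_M)=0.
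$$

Pinsker's inequality and tightness of $T$ now give $dP/dQ-e^{T-s^2/2}\to0$ in $Q$-probability. Tightness also allows us to take logarithms, which proves (5) under $Q$.

The limit law of $\log(dP/dQ)$ is $\mathcal N(-s_0^2/2,s_0^2)$. By Le Cam's first lemma, $P$ and $Q$ are mutually contiguous. The same argument applies to every twin $\mathbf k'$, with the same $Q$. Hence (5) also holds under $P_{\mathbf k'}$. ∎

### Proof of Corollary 1

Subtract the two instances of (5) and use (8). By (9), the resulting statistic has $Q$-variance $D^2$, and its covariance with $T$ is $D^2/2$.

Suppose that $D\to D_0$. By Le Cam's third lemma, the log likelihood ratio converges under $P_{\mathbf k}$ to $\mathcal N(D_0^2/2,D_0^2)$. Under $P_{\mathbf k'}$, the mean has the opposite sign. If $D_0>0$, the likelihood ratio test, which is optimal, has limiting error $\Phi(-D_0/2)$. If $D_0=0$, the total variation distance tends to zero and the optimal error tends to $1/2$. ∎

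### Proof of Theorem 2

*Step 1: the penalty.* Apply the identity $\log t=\min_{z>0}(tz-\log z-1)$ with $t=\rho^{-1}+\gamma^{-1}$. Up to a term depending only on $\rho$, it gives $g_{\rm VB}(x,\rho)=\Psi_\rho(x^2)$, where

$$
\Psi_\rho(s)=\min_{z>0}\big[G(s+z)-\log z+z/\rho\big].
$$

The function $\tilde p(\sqrt s)$ is the Laplace transform of a measure that is not a point mass. Hence $G$ is smooth on $(0,\infty)$, with $G'>0$ and $G''<0$.

By dominated convergence in the mixture representation, $x\tilde p(x)\to0$ at zero and at infinity. Thus $G(z)-\log z$ tends to infinity at both ends. By regularity, it has a unique nondegenerate minimum at $z_*=x_*^2$.

The function minimized in $\Psi_\rho(s)$ is at least $G(z)-\log z$. Its minimizers therefore tend to $z_*$ as $(s,1/\rho)\to0$. By the implicit function theorem, $\Psi_\rho(s)$ is smooth in $(s,1/\rho)$ near zero. As $\rho\to\infty$,

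$$
\Psi_\rho'(0)\to G'(z_*)=\frac1{z_*},\qquad
\Psi_\rho''(0)\to\frac{G''(z_*)}{1+z_*^2G''(z_*)}=:-2B_*<0.
$$

In the wide-blur regime, $\rho=\lambda_0/\beta\to\infty$. Put $h(x)=\Psi_\rho(x^2)-\Psi_\rho(0)$. On a fixed small interval $[-\delta,\delta]$ we have, uniformly,

$$
c\le h''\le C,\qquad h'(x)=2Ax-4Bx^3+O(|x|^5),
$$

where $A\to1/z_*$ and $B\to B_*$.

The function $h$ increases with $|x|$, and $\Psi_\rho(s)\ge\inf_{t\ge s}[G(t)-\log t]$. The exponential decay of $\tilde p$ therefore gives

$$
h(x)\ge c|x|\qquad\text{for }|x|\ge\delta. \tag{10}
$$

*Step 2: reduction to a convex problem.* Let $\bar h$ agree with $h$ on $[-\delta,\delta]$, and continue it by its second-order Taylor polynomials at $\pm\delta$. It is even and strongly convex. Let

$$
\bar V(\mathbf y)=\min_{\mathbf x}\Big[\lambda_0^{-1}\|\mathbf y-\mathbf H\mathbf x\|_2^2+\sum_i\bar h(x_i)\Big],
$$

with minimizer $\bar{\mathbf x}$. This is a Moreau envelope in $\mathbf y$. Consequently the residual $\mathbf y-\mathbf H\bar{\mathbf x}$ is a 1-Lipschitz function of $\mathbf y$, and $\nabla\bar V=2(\mathbf y-\mathbf H\bar{\mathbf x})/\lambda_0$. The residual is also odd in $\mathbf y$. Stationarity reads

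$$
\bar h'(\bar x_i)=\frac2{\lambda_0}\big[\mathbf H^T(\mathbf y-\mathbf H\bar{\mathbf x})\big]_i. \tag{11}
$$

We work under $Q$, whose covariance is at most $(1+\lambda)\mathbf I$. The right side of (11) is centered and $C\sqrt\beta$-Lipschitz. Gaussian concentration and strong convexity give

$$
Q(|\bar x_i|>t)\le2e^{-ct^2/\beta}. \tag{12}
$$

By (3), $n\le C\beta^{-4}$. Hence $\max_i|\bar x_i|\to0$ in probability.

When this maximum is small enough, (10) shows that each $\bar x_i$ minimizes $x\mapsto h(x)-h'(\bar x_i)x$ over the whole line. With the penalty $h$, the cost of any $\mathbf x$ then exceeds that of $\bar{\mathbf x}$ by

$$
\lambda_0^{-1}\|\mathbf H(\mathbf x-\bar{\mathbf x})\|_2^2+\sum_i\big[h(x_i)-h(\bar x_i)-h'(\bar x_i)(x_i-\bar x_i)\big]\ge0.
$$

With probability tending to one, $V$ therefore equals $\bar V$ plus a constant shared by all twins.

*Step 3: the remainder.* Put $\bar\tau=\lambda_0A$, so that $\bar\tau\to\tau$, and let $\mathbf u=\mathbf u^{\mathbf k,\bar\tau}$. Let $\psi(x)=Ax-\bar h'(x)/2$. On the whole line,

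$$
|\psi(x)|\le C|x|^3,\qquad|\psi(x)-2Bx^3|\le C|x|^5.
$$

Equation (11) becomes

$$
\bar{\mathbf x}-\mathbf u=\lambda_0(\mathbf H^T\mathbf H+\bar\tau\mathbf I)^{-1}\psi(\bar{\mathbf x}). \tag{13}
$$

Together with (12), this gives $\mathbb E_Q\|\bar{\mathbf x}-\mathbf u\|_2^2\le Cn\beta^3$. Define

$$
\Theta_{\mathbf k}(\mathbf y)=\bar V(\mathbf y)-A\,\mathbf y^T(\mathbf H\mathbf H^T+\bar\tau\mathbf I)^{-1}\mathbf y+B\|\mathbf u\|_4^4.
$$

The quadratic form, including its factor $A$, has gradient $2(\mathbf y-\mathbf H\mathbf u)/\lambda_0$. By (13),

$$
\nabla\Theta_{\mathbf k}=-2\mathbf H(\mathbf H^T\mathbf H+\bar\tau\mathbf I)^{-1}\big[\psi(\bar{\mathbf x})-2B\mathbf u^3\big].
$$

The Gaussian Poincaré inequality yields

$$
\operatorname{Var}_Q\Theta_{\mathbf k}\le C\sum_i\mathbb E_Q\big[\bar x_i^{10}+(\bar x_i-u_i)^2(\bar x_i^2+u_i^2)^2\big].
$$

The bound (12) also holds for $u_i$. Split the second term according to whether $\bar x_i^2+u_i^2\le\beta^{3/4}$. The complementary event contributes less than any power of $\beta$, so

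$$
\operatorname{Var}_Q\Theta_{\mathbf k}\le Cn\beta^{9/2}\le C\beta^{1/2}\to0.
$$

For a twin, $\mathbf H'=\mathbf O\mathbf H$ for an orthogonal convolution matrix $\mathbf O$, and $\mathbf O$ preserves $Q$. Since $\Theta_{\mathbf k'}(\mathbf y)=\Theta_{\mathbf k}(\mathbf O^T\mathbf y)$, the two remainders have the same mean. Their difference thus tends to zero in $Q$-probability.

The quadratic form is the same for both twins. This proves (7) under $Q$, with $(B,\bar\tau)$ in place of $(B_*,\tau)$. We may replace these by their limits, using (8), (9) and $\|\varphi_{\mathbf k,\bar\tau}-\varphi_{\mathbf k,\tau}\|=o(\|\varphi_{\mathbf k,\lambda}\|)$. Contiguity transfers (7) to $P_{\mathbf k}$ and $P_{\mathbf k'}$.

*Step 4: error probabilities.* Let $X=F_{\mathbf k,\tau}-F_{\mathbf k',\tau}$. We have $\varphi_{\mathbf k,\tau}=R\varphi_{\mathbf k,\lambda}$ and $|\varphi_{\mathbf k,\lambda}|=|\varphi_{\mathbf k',\lambda}|$. So (9) gives

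$$
\operatorname{Var}_QX=24n\|R\chi\|^2,\qquad\operatorname{Cov}_Q(X,T)=\tfrac12\kappa n\langle R\chi,\chi\rangle.
$$

By Lemma 3 and Le Cam's third lemma, $X$ is asymptotically normal under $P_{\mathbf k}$, with ratio of mean to standard deviation $\mathrm{eff}\cdot D/2$.

Each factor of $R$ lies between $1$ and $\lambda/\tau$. This gives the stated bound, since $\mathrm{eff}\ge\min R/\max R$. It also keeps the variance of $X$ away from zero when $\liminf D>0$. The error in (7) then changes the decision with vanishing probability, which proves part 1. Part 2 follows by comparing (7), at $\tau=\lambda$, with Corollary 1. ∎

### Proof of Corollary 2

By Cauchy–Schwarz, $L^d\beta\le\|K\|_2^2$. So $\beta\to0$, and $J$ is bounded by (3).

Rescale frequencies by $\xi=L\omega$. The mesh $2\pi L/N$ tends to zero, and $\hat k(\xi/L)\to\hat K(\xi)$ locally uniformly. For $j=0,1,2$, the quantity $L^{3d}\langle R^j\chi,\chi\rangle$ is a Riemann sum for

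$$
\frac1{(2\pi)^{3d}}\int R_\infty^j\,\frac{4\big(\operatorname{Im}\prod_m\hat K(\xi_m)\big)^2}{\prod_m(|\hat K(\xi_m)|^2+\lambda)}\,d\xi_1d\xi_2d\xi_3. \tag{14}
$$

Here $\xi_4=-\xi_1-\xi_2-\xi_3$, and $R_\infty$ is $R$ with $\hat K$ in place of $\hat k$. The summands are bounded by $C\prod_{m\le3}|\hat k(\omega_m)|^2$. Parseval's identity, the local convergence and the bound $L^d\beta\le\|K\|_2^2$ show that the tails are uniformly small. Hence the sums converge to (14).

Up to conjugation, $\prod_m\hat K(\xi_m)$ is the characteristic function of $(Z_1-Z_4,Z_2-Z_4,Z_3-Z_4)$, where the $Z_m$ are independent with density $K$. The mixed cumulants of the first two differences are cumulants of $-Z_4$. If the characteristic function were real, all odd cumulants of $K$ of order at least three would vanish. Then $K$ would be symmetric about its mean, which is excluded.

The imaginary part is analytic, so it is nonzero almost everywhere. Thus $D$ has a positive limit.

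If $\tau\ne\lambda$, the continuous function $R_\infty$ is not constant. It equals $((1+\lambda)/(1+\tau))^4$ at the origin, and tends to $(\lambda/\tau)^4$ when all four frequencies tend to infinity. Strict Cauchy–Schwarz gives $\lim\mathrm{eff}<1$. ∎

### Proof of Theorem 3

Replace $\Gamma_i$ by zero whenever $\gamma_i>\lambda/(4r\beta)$. This changes the law of $\mathbf y$ by at most $n\,\mathbb P(\gamma>\lambda/(4r\beta))$ in total variation.

The modified image is stationary, so both twins have the same Gaussian reference in Lemma 1. Put $\eta=n\,\mathbb E[\min(1,\beta\gamma)^3]$. Lemma 1, Pinsker's inequality and the triangle inequality give $\mathrm{TV}\le C(\eta+\sqrt\eta)$. Since $\mathrm{TV}\le1$, the claim follows. ∎

### Proof of Theorem 4

*Lower bounds.* Fix $M\ge1$. Let $\mathbf b_0$ be uniform on $\Lambda_{\lfloor L/2\rfloor}$. Let $\mathbf b$ be the kernel on $\{0,\dots,\lfloor L/(2M)\rfloor\}^d$ whose mass is proportional to the first coordinate. The kernels

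$$
\mathbf k^{(j)}=\mathbf b_0*\mathbf b^{*j}*\check{\mathbf b}^{*(M-j)},\qquad j=0,\dots,M,
$$

are twins in $\mathcal K_L$. Their squared norms are at most $\|\mathbf b_0\|_2^2\le C/l$, with $C$ independent of $M$.

The third moment of the first coordinate under $\mu_{\mathbf k^{(j)}}$ tends to $(2j-M)c_M$ for some $c_M\ne0$. These measures lie in $[-2,2]^d$, so their pairwise $W_1$ distances stay bounded away from zero. A uniformly consistent estimator would therefore identify $j$ with probability tending to one.

In part 1, suppose that $n/l^3$ is bounded along a subsequence. Truncate as in the proof of Theorem 3, using $C/l$ in place of $\beta$. Since $\mathbb E\gamma^3<\infty$, the data change with probability at most $n\,\mathbb P(\gamma>cl)\to0$. By Lemma 1, all $M+1$ truncated laws have relative entropy at most $C'$ from one Gaussian law, with $C'$ independent of $M$. Fano's inequality bounds the average error below by

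$$
1-\frac{C'+\log2}{\log(M+1)}-o(1),
$$

which exceeds $1/2$ for large $M$. The mirror image of $\mathbf k^{(j)}$ is $\mathbf k^{(M-j)}$, so restricting to $j\le M/2$ gives the same conclusion modulo reflection.

In part 2, $\mathbb E[\min(1,C\gamma/l)^3]\le C'l^{-\alpha/2}$. Take $M=1$ and apply Theorem 3. Both arguments apply to patch models.

*Reduction of the upper bounds to moments.* It suffices to estimate each moment $m_\nu(\mathbf k)$ of $\mu_{\mathbf k}$, for $\nu\in\mathbb N^d$, consistently and uniformly in $\mathbf k$. Given such estimates $\tilde m_\nu$, choose $\tilde{\mathbf k}\in\mathcal K_L$ to minimize

$$
\sum_\nu2^{-|\nu|}\min\big(1,|m_\nu(\tilde{\mathbf k})-\tilde m_\nu|\big).
$$

The corresponding distance between the moment sequences of $\mu_{\tilde{\mathbf k}}$ and $\mu_{\mathbf k}$ tends to zero in probability. This distance and $W_1$ both metrize the compact space of probability measures on $[-2,2]^d$. They are therefore uniformly equivalent.

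*Upper bound in part 1.* Define

$$
S_i=l^{-1/2}\sum_{j\in\Lambda_L}y_{i+j},\qquad Y_i^\nu=l^{-1/2}\sum_{j\in\Lambda_{3L}}(j/L)^\nu y_{i+j}.
$$

Let $Z_0,Z_1,Z_2$ have law $\mathbf k$, and let $W$ be uniform on $\Lambda_L$, all independent. Put $X_m=(W-Z_0+Z_m)/L$ for $m=1,2$.

The coefficient of $x_{i+m}$ in a sum $\sum_j\phi(j)y_{i+j}$ is $\mathbb E\phi(m+Z_0)$. Since $W-Z_0+Z_1$ always lies in $\Lambda_{3L}$, summing the product of the four coefficients gives

$$
l\cdot\operatorname{cum}(S_i,Y_i^\nu,Y_i^{\nu'},Y_i^0)=\kappa\,\mathbb E\big[X_1^\nu X_2^{\nu'}\big]. \tag{15}
$$

Estimate this cumulant by replacing its second and fourth moments with spatial averages.

For the analysis, set to zero all $x_i$ with $|x_i|>n^{1/6}$. Since $\mathbb Ex_i^6<\infty$, this changes the data with probability $o(1)$ and changes $\kappa$ by $o(1)$. The truncated variables are centered, with eighth moment at most $Cn^{1/3}$.

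Each linear form in (15) has $O(l)$ coefficients of size $O(l^{-1/2})$. By Rosenthal's inequality, its eighth moment is at most $C(1+l^{-3}n^{1/3})$. Each summand in a spatial average is independent of all but $O(l)$ others. Every such average therefore has variance at most

$$
C\,\frac ln\,\big(1+l^{-3}n^{1/3}\big).
$$

The estimate of the left side of (15) consequently has error $O_P\big((l^3/n+n^{-2/3})^{1/2}\big)$, uniformly in $\mathbf k$. Dividing by the estimate for $\nu=\nu'=0$ removes $\kappa$. We obtain consistent estimates of all joint moments, and hence all joint cumulants, of $(X_1,X_2)$.

As in the argument of Kotlarski (1967), a joint cumulant involving both $X_1$ and $X_2$ equals the corresponding cumulant of their common part $(W-Z_0)/L$. Subtracting the known cumulant of $W/L$ gives every cumulant of $Z_0/L$ of order at least two. These determine the moments of $\mu_{\mathbf k}$.

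*Upper bound in part 2.* The assumption implies $\mathbb P(|x_i|>t)\asymp t^{-\alpha}$. Choose $\eta'>0$ so small that $t=n^{1/\alpha-\eta'}$ satisfies $t\ge\sqrt l$ and $nl\,t^{-2\alpha}\to0$. This is possible because $l\le n^{2/(\alpha+2\eta)}$ and $\alpha>2$.

Call an entry of $\mathbf x$ *large* if its modulus exceeds $t$. For any fixed finite set of indices $\nu$, the following hold with probability tending to one, uniformly in $\mathbf k$.

- The maximum of $|x_i|$ is at least $t\log^2n$.
- No two large entries lie within $\ell_\infty$ distance $6L$.
- The other entries and the noise contribute at most $Ct\log n$ to every $\sqrt l\,S_i$ and $\sqrt l\,Y_i^\nu$.

The last statement follows from Bernstein's inequality and a union bound.

Let $i_*$ maximize $|S_i|$. Comparison with the location of the largest entry shows that some $x_m$ with $|x_m|\ge\frac12t\log^2n$ lies within distance $2L$ of $i_*$. Its blurred copy lies entirely in $i_*+\Lambda_{3L}$, and no other large entry contributes to that box. Hence

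$$
\frac{Y_{i_*}^\nu}{Y_{i_*}^0}=\mathbb E\Big(\frac{m-i_*+Z_0}L\Big)^\nu+O(1/\log n).
$$

Centering these moments removes the unknown shift. ∎

## Appendix B: Entropy Bounds

### A Common Reduction

Order the locations as $1,\dots,n$. Let $\mathbf H_j$ consist of the $r$ columns of $\mathbf H$ belonging to patch $j$. Let $\Sigma_0$ be the covariance of $\mathbf y$, and set

$$
\Sigma_i=\Sigma_0+\sum_{j\le i}\mathbf H_j(\Gamma_j-\mathbb E\Gamma)\mathbf H_j^T\succeq\lambda\mathbf I.
$$

Given all the $\Gamma_j$, the observation is $\mathcal N(0,\Sigma_n)$. Averaging the Gaussian relative entropy and using $\mathbb E\Sigma_n=\Sigma_0$ gives

$$
\mathrm{KL}(P_{\mathbf k}\|Q)=-\tfrac12\mathbb E\log\det(\Sigma_0^{-1}\Sigma_n)-I(\Gamma_1,\dots,\Gamma_n;\mathbf y).
$$

By the chain rule for mutual information, this equals $\sum_i\mathbb E\Delta_i$, where

$$
\Delta_i=-\tfrac12\mathbb E\log\det(\Sigma_{i-1}^{-1}\Sigma_i)-I(\Gamma_i;\mathbf y). \tag{16}
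$$

Both terms in (16) are computed with $\Gamma_1,\dots,\Gamma_{i-1}$ held fixed. We keep this conditioning while estimating $\Delta_i$.

Let the columns of $\mathbf W$ be an orthonormal basis for the range of $\Sigma_{i-1}^{-1/2}\mathbf H_i$. Define

$$
U=\mathbf W^T\Sigma_{i-1}^{-1/2}\mathbf y,\qquad B_j=\mathbf W^T\Sigma_{i-1}^{-1/2}\mathbf H_j,\qquad E_j=B_j(\Gamma_j-\mathbb E\Gamma)B_j^T.
$$

Given all the covariances, $U$ is $\mathcal N(0,\mathbf I+\zeta)$, where $\zeta=\sum_{j\ge i}E_j$ is a sum of independent centered matrices. Also $\det(\Sigma_{i-1}^{-1}\Sigma_i)=\det(\mathbf I+E_i)$.

Put $p_j=\|B_j\|_F^2$. The columns of $\mathbf H$ have squared norm at most $\beta$, and $\sum_j\mathbf H_j\mathbf H_j^T\preceq r\mathbf I$. Hence

$$
p_j\le r\beta/\lambda,\qquad\sum_jp_j\le r^2/\lambda. \tag{17}
$$

Let $E'$ be an independent copy of $E_i$. Data processing and the variational bound for relative entropy (Nguyen et al., 2010) give, for any positive function $g$ for which the expectations exist,

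$$
I(\Gamma_i;\mathbf y)\ge\mathbb E\log g(E_i,U)-\mathbb Eg(E',U)+1. \tag{18}
$$

### Proof of Lemma 1

Matrix norms here are Frobenius norms. We have $\|E_j\|\le p_j(\gamma_j+\mathbb E\gamma)\le1/2$. By (17),

$$
\mathbb E\|\zeta\|^2\le C\beta\,\mathbb E\gamma^2\le C.
$$

Rosenthal's inequality then bounds the fourth moment of $\zeta-E_i$. Since this matrix is independent of $\Gamma_i$, we get $\mathbb E[\|U\|^6\mid\Gamma_i]\le C$.

Use (18) with

$$
\theta(E,U)=\tfrac12\operatorname{tr}\big(E(UU^T-\mathbf I)\big),\qquad g=1+\theta+\tfrac12\theta^2.
$$

For every real $\theta$, we have $g\ge1/2$ and $\log g\ge\theta-C|\theta|^3$. Since $\mathbb E[UU^T\mid\Gamma_i]=\mathbf I+E_i$,

$$
\mathbb E\log g(E_i,U)\ge\tfrac12\mathbb E\|E_i\|^2-C\,\mathbb E\|E_i\|^3.
$$

For the independent copy, $\mathbb E\theta(E',U)=0$, and

$$
\begin{aligned}
\mathbb E\theta(E',U)^2&=\tfrac14\mathbb E(\operatorname{tr}E'\zeta)^2+\tfrac12\mathbb E\operatorname{tr}\big[(E'(\mathbf I+\zeta))^2\big]\\
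&\le\tfrac12\mathbb E\|E_i\|^2+\tfrac34\mathbb E\|E_i\|^2\,\mathbb E\|\zeta\|^2.
\end{aligned}
$$

Finally, Taylor expansion gives

$$
-\tfrac12\mathbb E\log\det(\mathbf I+E_i)\le\tfrac14\mathbb E\|E_i\|^2+C\,\mathbb E\|E_i\|^3.
$$

The leading terms cancel in (16), leaving

$$
\Delta_i\le C\beta^3\big[\mathbb E\gamma^3+(\mathbb E\gamma^2)^2\big].
$$

Since $(\mathbb E\gamma^2)^2\le\mathbb E\gamma\,\mathbb E\gamma^3\le\mathbb E\gamma^3$, summing over $i$ proves the lemma. ∎

### Proof of Lemma 2

Now $r=1$. Let $\mathbf h_j$ be the columns of $\mathbf H$. Put $\varepsilon_j=\gamma_j-1$ and $v=\mathbb E\varepsilon_j^2=\kappa/3$. Define

$$
c_{ij}=\mathbf h_i^T\Sigma_{i-1}^{-1}\mathbf h_j,\qquad t=c_{ii},\qquad M_i=\sum_{j\ge i}c_{ij}^4\ge t^4.
$$

Then $p_j=c_{ij}^2/t$, $E_i=t\varepsilon_i$ and $\zeta=\sum_{j\ge i}p_j\varepsilon_j$. We have $|c_{ij}|\le\beta/\lambda$, and we take $\beta$ small enough that $t\le1/2$. By (17) and Rosenthal's inequality,

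$$
\mathbb E|\zeta|^m\le C_m\beta^{m/2}\qquad(m\ge2). \tag{19}
$$

Let $\mathrm{He}_m$ be the monic Hermite polynomials. The log density ratio of $\mathcal N(0,1+e)$ to $\mathcal N(0,1)$ is

$$
\ell(e,u)=-\tfrac12\log(1+e)+\frac{eu^2}{2(1+e)}.
$$

The Taylor series of $\exp\ell(e,u)$ at $e=0$ is $\sum_me^m\mathrm{He}_{2m}(u)/(2^mm!)$. Also

$$
\mathbb E\,\mathrm{He}_{2m}(U)=(2m-1)!!\;\mathbb E\zeta^m.
$$

We use (18) with

$$
\theta(e,u)=\ell(e,u)-\frac{vt^2}8\mathrm{He}_4(u),\qquad g=\sum_{m=0}^4\frac{\theta^m}{m!}.
$$

This polynomial in $\theta$ is bounded below by a positive constant, and $\log g\ge\theta-C|\theta|^5$.

*The joint expectation.* Since $\mathbb E[U^2\mid\varepsilon_i]=1+t\varepsilon_i$,

$$
\mathbb E\,\ell(t\varepsilon_i,U)=-\tfrac12\mathbb E\log(1+t\varepsilon_i).
$$

This is exactly the first term of (16). Next, $t^2\,\mathbb E\,\mathrm{He}_4(U)=3vM_i$. Finally, $|\theta(t\varepsilon,u)|\le Ct(1+|\varepsilon|)(1+u^4)$ for $\varepsilon\ge-1$. Therefore

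$$
\mathbb E\log g(E_i,U)\ge-\tfrac12\mathbb E\log(1+t\varepsilon_i)-\tfrac38v^2M_i-Ct^5. \tag{20}
$$

*The independent expectation.* For fixed $\varepsilon\ge-1$ and $u$, regard $g(t\varepsilon,u)$ as a function of $t\in[0,1/2]$. Its fifth derivative is bounded by a polynomial in $|\varepsilon|$ and $|u|$. Since $\theta$ vanishes at $t=0$, the Taylor polynomials of $g$ and $\exp\theta$ agree through degree four. Averaging over $\varepsilon$ cancels the terms of degrees one and two, and leaves

$$
\mathbb Eg(E',U)-1=\frac{t^3\,\mathbb E\varepsilon^3}{48}\,\mathbb E\,\mathrm{He}_6(U)+\frac{t^4\,\mathbb E\varepsilon^4}{384}\,\mathbb E\,\mathrm{He}_8(U)-\frac{v^2t^4}{128}\,\mathbb E\big[\mathrm{He}_4(U)^2\big]+O(t^5).
$$

The first term is a bounded multiple of $t^3\sum_{j\ge i}p_j^3=\sum_{j\ge i}c_{ij}^6\le C\beta^2M_i$. By (19) and $\mathbb E\zeta=0$,

$$
\mathbb E\,\mathrm{He}_8(U)=O(\beta^2),\qquad\mathbb E\big[\mathrm{He}_4(U)^2\big]=24+O(\beta).
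$$

Consequently

$$
\mathbb Eg(E',U)-1=-\tfrac3{16}v^2t^4+O(\beta M_i). \tag{21}
$$

Combine (16), (18), (20) and (21), and note that $3v^2/16=\kappa^2/48$. We obtain

$$
\mathrm{KL}(P_{\mathbf k}\|Q_{\mathbf k})\le\frac{\kappa^2}{48}(1+C\beta)\;\mathbb E\sum_i\Big(c_{ii}^4+2\sum_{j>i}c_{ij}^4\Big). \tag{22}
$$

*Removing the conditioning.* If each $c_{ij}$ is replaced by $a_{i-j}=\mathbf h_i^T\Sigma_0^{-1}\mathbf h_j$, the sum in (22) equals $J$. The resolvent identity gives

$$
c_{ij}-a_{i-j}=-\mathbf z_i^T\Sigma_{i-1}^{-1}\mathbf h_j,\qquad\mathbf z_i=\sum_{m<i}\varepsilon_ma_{i-m}\mathbf h_m.
$$

Thus

$$
\sum_j(c_{ij}-a_{i-j})^2\le\frac{\|\mathbf z_i\|^2}{\lambda^2},\qquad\max_j(c_{ij}-a_{i-j})^2\le\frac{\beta\|\mathbf z_i\|^2}{\lambda^2}.
$$

By independence and (3), $\mathbb E\|\mathbf z_i\|^4\le C(\beta\|\mathbf a\|_2^2)^2\le C\beta^4$. Using (3) once more,

$$
\mathbb E\sum_{i,j}(c_{ij}-a_{i-j})^4\le Cn\beta^5\le C\beta J.
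$$

By Minkowski's inequality, the expectation in (22) is at most $J(1+C\beta^{1/4})$. ∎
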